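# The Choice of Brownian Motion and the Speed of Convergence of Estimators of Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A variance-stabilizing (Doss) transformation raises the speed of convergence of the Euler scheme from $1/\sqrt N$ to $1/N$, but most multivariate diffusions do not have one. This paper asks how much of the gain can be recovered by choosing, without anticipation, the Brownian motion that drives the diffusion. We consider uniformly elliptic diffusions whose coefficients are smooth and bounded, with bounded derivatives. We construct a single Brownian motion, and an explicit scheme based on its increments alone, with strong error $O(\sqrt{\log N}/N)$ for every number of steps $N$. We then show that the logarithm is necessary when the metric defined by the inverse diffusion matrix is curved. For large $N$, whatever the driving Brownian motion of the same dimension and whatever the estimator based on its increments, the root mean square error is at least $c\sqrt{\log N}/N$ on one of the grids with $N$ and $N+1$ steps. If some sectional curvature is negative, additional Brownian motions do not improve this rate.

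**Keywords:** *Doss transformation, discretization schemes, non-commutative noise, lower error bounds, curvature.*

## 1 Introduction

Simulation methods for asset pricing and portfolio choice start from an approximation of the solution of a stochastic differential equation (SDE)

$$dX_t=A(X_t)dt+B(X_t)dW_t,\qquad X_0=x_0\in\mathbb R^d,\quad t\in[0,1]. \tag{1}$$

With $N$ steps, the Euler scheme has an error of order $1/\sqrt N$. Detemple, Garcia and Rindisbacher (2003), henceforth DGR, obtain the rate $1/N$ by first applying the transformation of Doss (1977), which makes the volatility constant. They point out that the transformation requires the columns of $B$ to commute, and that the Milshtein scheme needs iterated Wiener integrals when this condition fails. The difficulty cannot be removed by a better scheme. Without commutativity, no function of the increments of $W$ converges faster than $1/\sqrt N$ in general (Clark and Cameron (1980)).

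Commutativity, however, is a property of the equation and not of the process. The law of $X$ involves $B$ only through $a=BB'$, and the same process is driven by many other Brownian motions. This raises the question studied here. *What is the best speed of convergence over all Brownian motions that drive $X$, and does the rate $1/N$ still single out the diffusions whose variance can be stabilized?*

We answer it for uniformly elliptic diffusions with smooth bounded coefficients. One Brownian motion always gives the rate $\sqrt{\log N}/N$ on all equidistant grids at once. Among Brownian motions of dimension $d$, a better rate is available if and only if the variance can be stabilized. The absence of a transformation therefore costs a factor $\sqrt{\log N}$, instead of the factor $\sqrt N$ incurred when $W$ is imposed.

Rotations of the noise have been used before. Cruzeiro, Malliavin and Thalmaier (2004) introduced the one-step update employed below and showed that it has order one without iterated integrals. Their bound is in the Wasserstein sense (see Curry (2023)), so the coupling with the true path may change with the step size. Davie (2015) and Flint and Lyons (2015) obtain related bounds by other couplings. The construction closest to ours is that of Cheng, Zhang and Sra (2022), who couple geodesic schemes on all dyadic grids by transporting frames from each grid to the next. Giles and Szpruch (2014) avoid iterated integrals in multilevel estimators by antithetic sampling, which does not change the strong rate. To our knowledge, earlier work contains neither a single Brownian motion that improves on $1/\sqrt N$ for all grids in this generality, nor a lower bound that covers every choice of Brownian motion.

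Section 2 gives the construction and its error. Section 3 gives the lower bound. Section 4 compares these results with the case of nested grids, section 5 contains applications and section 6 concludes. Appendices A and B contain the proofs.

## 2 Estimators of solutions to SDEs under a change of Brownian motion

### 2.1 Drivers

The following assumption is in force throughout.

**(H)** $B(x)$ is an invertible $d\times d$ matrix. The functions $A$, $B$ and $B^{-1}$ are smooth and bounded, with bounded derivatives of all orders.

Let $W$ be a Brownian motion for an arbitrary filtration $(\mathcal F_t)$. A *driver* of dimension $m\ge d$ is an $m$-dimensional $(\mathcal F_t)$-Brownian motion $Z$ such that $dW_t=O_t\,dZ_t$ for a predictable $d\times m$ matrix $O_t$ with $O_tO_t'=I$. Equivalently,

$$dX_t=A(X_t)dt+U_t\,dZ_t,\qquad U_tU_t'=a(X_t).$$

The square root $U_t$ may depend on the past of the process and on auxiliary randomness. The smallest error of any estimator based on $N$ increments of $Z$ is

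$$e_N(Z)=\big\|X_1-\mathbf E[X_1\mid Z_{1/N},Z_{2/N},\dots,Z_1]\big\|_2 .$$

We regard $a^{-1}$ as a Riemannian metric on $\mathbb R^d$. Its Christoffel symbols define a symmetric bilinear map $\Gamma(x)[v,w]$. For a matrix $S$ we write $\Gamma[S]=\sum_{i,j}S_{ij}\Gamma[e_i,e_j]$.

### 2.2 A driver based on moving averages

Let $\partial B[v]$ be the derivative of $B$ in the direction $v$. Define the matrix $\omega(x)[v]$ by

$$\partial B[v]w+B\,\omega[v]w=-\Gamma[v,Bw],\qquad w\in\mathbb R^d. \tag{2}$$

It is skew-symmetric, because the columns of $B$ are orthonormal for the metric. With $\chi(v)=v/\sqrt{1+|v|^2}$, introduce the orthogonal matrices

$$\Pi(x,y)=\exp\Big(\omega\big(\tfrac{x+y}2\big)[\chi(y-x)]\Big),\qquad P(y_0,\dots,y_{k})=\Pi(y_{k-1},y_k)\cdots\Pi(y_0,y_1).$$

The matrix $P$ approximates parallel transport along the polygon with vertices $y_0,\dots,y_k$. As vertices we take moving averages of the path. Set $Y^0_t=x_0$ and, for $k\ge1$,

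$$dY^k_t=2^k(X_t-Y^k_t)dt,\qquad Y^k_0=x_0 .$$

The new driver is

$$Z^*_t=\int_0^tO_s'\,dW_s,\qquad O_t=\lim_{K\to\infty}O^{(K)}_t,\qquad O^{(K)}_t=P(Y_t^0,\dots,Y^K_t,X_t). \tag{3}$$

No grid enters this definition.

For the scheme, let $h=1/N$, $t_n=nh$, $K=\lfloor\log_2N\rfloor$ and $\Delta Z_n=Z^*_{t_{n+1}}-Z^*_{t_n}$. Put

$$\Phi(x,O,z)=V-\tfrac12\Gamma(x)[VV'-h\,a(x)],\qquad V=B(x)Oz .$$

Start all variables at $x_0$, keep $Y^{N,0}_n=x_0$, and iterate

$$\begin{aligned}
O^N_n&=P(Y_n^{N,0},\dots,Y_n^{N,K},X^N_n),\\
X^N_{n+1}&=X^N_n+A(X_n^N)h+\Phi(X^N_n,O^N_n,\Delta Z_n),\\
Y^{N,k}_{n+1}&=e^{-2^kh}Y^{N,k}_n+(1-e^{-2^kh})X^N_n,\qquad 1\le k\le K .
\end{aligned}\tag{4}$$

A path requires $N$ Gaussian vectors and $O(N\log N)$ evaluations of $\Pi$.

**Theorem 1:** *Suppose that (H) holds. For each $t$ the limit in (3) exists almost surely. The process $Z^*$ is a driver of dimension $d$, and it generates the same completed filtration as $W$. For every $p\ge2$ there is a constant $C_p$ such that, for all $N\ge2$,*

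$$\Big\|\max_{n\le N}|X^N_n-X_{t_n}|\Big\|_p\le C_p\frac{\sqrt{\log N}}{N}.$$

The vectors $O^N_n\Delta Z_n$ are independent and Gaussian, so $(X^N_n)$ has the law of the scheme of Cruzeiro, Malliavin and Thalmaier. The role of the rotations is to tie the schemes for all $N$ to one path of $X$.

The rate can be understood as follows. Parallel transport along the path itself removes iterated integrals from the update, but the resulting frame depends on areas that increments do not reveal. Transport along the moving averages is nearly parallel and nearly observable. Discretization moves the $k$-th vertex by about $h2^{k/2}$, and the adjacent edges have length about $2^{-k/2}$. Each of the $K$ vertices thus sweeps an area of order $h$, and these errors are almost uncorrelated.

## 3 Lower bounds for arbitrary drivers

Our second result shows that the logarithm is not a defect of the construction.

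**Theorem 2:** *Suppose that (H) holds, fix $m\ge d$, and assume one of the following:*

*(i) $m=d$ and the metric $a^{-1}$ is not flat;*

*(ii) the metric $a^{-1}$ has a negative sectional curvature at some point.*

*There are $c>0$ and $N_0$, depending only on $A$, $B$, $x_0$ and $m$, such that for every $N\ge N_0$ and every driver $Z$ of dimension $m$,*

$$e_N(Z)+e_{N+1}(Z)\ge c\,\frac{\sqrt{\log N}}{N}.$$

The driver may be chosen with knowledge of $N$, and no regularity is required of its rotation.

The proof compares two third-order Hermite coefficients of $X_1$, attached to the two halves of a short interval. If they coincided, they would be the third derivative of a map carrying Brownian motion onto the diffusion, which curvature forbids. Their difference has to be paid for on one of two interlaced grids. Each dyadic scale between $1/N$ and $1/\sqrt N$ adds a term of order $1/N^2$ to the mean square error.

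Together, the theorems characterize variance stabilization by a rate of convergence.

**Corollary 1:** *Under (H) the following statements are equivalent.*

*(a) Some driver of dimension $d$ satisfies $e_N=o(\sqrt{\log N}/N)$.*

*(b) Some driver of dimension $d$ satisfies $e_N=O(1/N)$.*

*(c) Some smooth diffeomorphism $F$ of $\mathbb R^d$ satisfies $\partial F\,a\,\partial F'=I$.*

*(d) The metric $a^{-1}$ is flat.*

*If they fail, the infimum of $e_N+e_{N+1}$ over drivers of dimension $d$ has exact order $\sqrt{\log N}/N$.*

Statement (c) says that a Doss transformation exists for some square root of $a$.

The sign in (ii) reflects the fact that Riemannian submersions can only increase curvature (O'Neill (1966)). For instance, the planar diffusion $X_t=e^{iZ^3_t}(x_0+Z^1_t+iZ_t^2)$ has curvature $3/(1+|x|^2)^2$ and is computed without error from three Brownian motions. Its coefficients are unbounded, so it lies outside (H). We do not determine the best rate for $m>d$ under nonnegative curvature.

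## 4 A comparison with nested grids

Two grids are needed in Theorem 2, because a driver can be adapted to one grid, and even to a dyadic family. The idea is that of Cheng, Zhang and Sra (2022), and we record it in our setting only to show that the theorem cannot be stated for $e_N$ alone.

**Proposition 1:** *Suppose that (H) holds. In (3) replace $Y_t^k$ by the value of $X$ at time $2^{-k}\lfloor2^kt\rfloor$. In (4) replace $Y_n^{N,k}$ by the value of the scheme at time $2^{-k}\lfloor2^kt_n\rfloor$. For $N=2^K$ the error in Theorem 1 is then at most $C_p/N$.*

For a curved metric and large $K$, Theorem 2 shows that this driver loses at least a factor of order $\sqrt K$ when one step is added to the grid.

## 5 Applications

### 5.1 Stochastic volatility

Consider a log-price $X^1$ and a volatility factor $X^2$ with

$$dX^1=A^1(X)dt+\sigma(X^2)\big(\sqrt{1-\rho^2}\,dW^1+\rho\,dW^2\big),\qquad dX^2=A^2(X)dt+dW^2 .$$

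Assume (H), with $|\rho|<1$ and $\sigma$ positive and not constant. In the coordinate $y=x_1-\rho\int^{x_2}\sigma$, the metric is $dx_2^2+dy^2/((1-\rho^2)\sigma^2)$. Its curvature is $-\sigma\,(1/\sigma)''$.

A positive concave function on the line is constant, so the curvature is negative somewhere. For every such model, and every fixed number $m\ge2$ of Brownian motions, the best value of $e_N+e_{N+1}$ is therefore of order $\sqrt{\log N}/N$.

### 5.2 Comparisons across grids

Simulated benchmarks, such as those used by DGR, require several discretizations of one trajectory. Let $g$ be Lipschitz and let $N'\ge N\ge2$ be any two integers. If both schemes (4) are run on the same Brownian path, Theorem 1 gives

$$\mathbf{var}\big[g(X^N_N)-g(X^{N'}_{N'})\big]\le C\,N^{-2}\log N .$$

The grids need not be nested, and each scheme is run without reference to the other.

## 6 Conclusion

Under (H), the slow rate associated with non-commutative noise is almost entirely due to the choice of Brownian motion. The part that belongs to the diffusion is a factor $\sqrt{\log N}$, which for drivers of dimension $d$ is present exactly when the variance cannot be stabilized. Our results do not cover degenerate or unbounded coefficients, and we have not identified the best constant.

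## 7 Appendix A: proofs of the upper bounds

Constants $C$ and $c$ do not depend on $N$, $K$ or time. We write $Y=\mathbf O(\epsilon)$ when $\|Y\|_p\le C_p\epsilon$ for every $p\ge2$. Since $A$ and $B$ are bounded, the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Big\|\int_0^1\eta_s\,dX_s\Big\|_p\le C_p\Big(\int_0^1\|\eta_s\|_p^2\,ds\Big)^{1/2} \tag{5}$$

for predictable $\eta$. The first lemma describes how transport reacts when a vertex is moved.

**Lemma 1:** *There is a bounded field $\beta(x)[v,w]$ of antisymmetric, matrix-valued bilinear maps with the following property. For $x\in\mathbb R^d$ and $y=(y_0,\dots,y_{K+1})$, put $D_k=|y_k-x|$ and $\sigma_k=D_{k-1}+\dots+D_{K+1}$. Let $\partial_k$ be the derivative in $y_k$. For $1\le k\le K$,*

$$|\partial_kP[v]|\le C\min(1,D_{k-1}+D_k+D_{k+1})|v|, \tag{6}$$

$$|\partial_kP[v]P^{-1}-\beta(x)[v,y_{k+1}-y_{k-1}]|\le C\sigma_k^2|v| . \tag{7}$$

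*Moreover $|\partial_{K+1}P|\le C$, and*

$$|\partial_{K+1}P[v]P^{-1}-\omega(x)[v]|\le C(D_K+D_{K+1})|v|, \tag{8}$$

$$|\Pi(y,z)\Pi(x,y)-\Pi(x,z)|\le C(|y-x|+|z-x|)^2\quad\text{for } x,y,z\in\mathbb R^d. \tag{9}$$

**Proof of Lemma 1:** The function $\Pi$ has bounded derivatives of all orders. It satisfies $\Pi(x,x)=I$, $\Pi(y,x)=\Pi(x,y)^{-1}$ and $\partial_y\Pi(x,y)|_{y=x}=\omega(x)$. This gives the statements about $\partial_{K+1}P$.

The product $\Theta(x,y,z)=\Pi(y,z)\Pi(x,y)\Pi(z,x)$ equals $I$ whenever two of its arguments coincide. Its Taylor expansion in $(u,w)=(y-x,z-x)$ therefore has no linear term. The quadratic term vanishes for $u=0$, for $w=0$ and for $u=w$, so it is an antisymmetric bilinear map $\beta(x)[u,w]$. This proves (9). It also shows that the bounded function $\Xi=\partial_y\Theta\,\Theta^{-1}$ satisfies

$$\Xi(x,y,z)[v]=\beta(x)[v,z-x]+O\big((|y-x|+|z-x|)^2|v|\big).$$

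Finally,

$$\partial_kP[v]P^{-1}=Q_k\,\Xi(y_{k-1},y_k,y_{k+1})[v]\,Q_k^{-1},$$

where $Q_k=P(y_{k+1},\dots,y_{K+1})$ is orthogonal and $|Q_k-I|\le C\sigma_k$. Since $\beta$ is Lipschitz, (6) and (7) follow. ■

Fix $t$ and let $y=(Y^0_t,\dots,Y^K_t,X_t)$. We have $X_t-y_k=\int_0^1f_k\,dX$, where $f_0=\mathbf 1_{[0,t]}$, $f_{K+1}=0$ and otherwise $f_k(s)=e^{-2^k(t-s)}\mathbf 1_{s\le t}$. In all cases $|f_k(s)|\le Ce^{-2^k|t-s|}$, so $X_t-y_k=\mathbf O(2^{-k/2})$.

By (9), $O_t^{(K+1)}-O_t^{(K)}=\mathbf O(2^{-K})$. The limit in (3) therefore exists almost surely, and we set $O_t=I$ where it does not. The process $O$ is predictable and orthogonal, so $Z^*$ is a driver by Lévy's theorem. For $K=\lfloor\log_2N\rfloor$,

$$O_t=O^{(K)}_t+\mathbf O(h). \tag{10}$$

The next lemma is the source of the factor $\sqrt{\log N}$.

**Lemma 2:** *With $t$ and $y$ as above, let $\delta_0=0$ and $\delta_{K+1}=\mathbf O(\sqrt h)$. For $1\le k\le K$, let $\delta_k=\int_0^1g_k\,dX$, where $g_k$ is deterministic and $|g_k(s)|\le3h2^ke^{-2^k|t-s|}$. Then*

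$$P(y+\delta)=\big(I+\omega(X_t)[\delta_{K+1}]\big)P(y)+\mathbf O(h\sqrt{\log N}).$$

**Proof of Lemma 2:** By (5), $\delta_k=\mathbf O(h2^{k/2})$, and so $\sum_k|\delta_k|=\mathbf O(\sqrt h)$. Apply Lemma 1 with $x=X_t$ at the points $y+\theta\delta$, $0\le\theta\le1$. There $\sigma_k=\mathbf O(2^{-k/2})$, uniformly in $\theta$. From (7) and (8),

$$\frac{d}{d\theta}P(y+\theta\delta)=\big(\omega(X_t)[\delta_{K+1}]+S+R_\theta\big)P(y+\theta\delta), \tag{11}$$

where

$$S=\sum_{k=1}^K\beta(X_t)[\delta_k,y_{k+1}-y_{k-1}].$$

The remainder is $R_\theta=\mathbf O\big(\sum_kh2^{k/2}2^{-k}+h\big)=\mathbf O(h)$.

Put $F(r,s)=\sum_{k=1}^Kg_k(r)(f_{k-1}-f_{k+1})(s)$. Itô's formula writes the matrix $\sum_k\delta_k(y_{k+1}-y_{k-1})'$ as two iterated integrals against $X$, with kernels $F(r,s)$ and $F(s,r)$, plus $\int_0^1F(s,s)a(X_s)ds$. This last matrix is symmetric, so $\beta(X_t)$ annihilates it. Furthermore,

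$$|F(r,s)|\le Ch\sum_{k\le K}2^ke^{-2^{k-1}(|t-r|+|t-s|)}\le\frac{Ch}{h+|t-r|+|t-s|}.$$

Hence $\iint F^2\le Ch^2\log N$. Applying (5) twice, and using that $\beta$ is bounded, gives $S=\mathbf O(h\sqrt{\log N})$.

Equation (11) now shows that $P(y+\theta\delta)=P(y)+\mathbf O(\sqrt h)$. Insert this in the right side of (11) and integrate. ■

Let $\bar Y^k_n$ and $\bar O_n$ be computed from the first and third lines of (4), with the exact values $X_{t_j}$ in place of $X^N_j$.

**Lemma 3:** *We have*

$$X_{t_n}=x_0+\sum_{j<n}\big(A(X_{t_j})h+\Phi(X_{t_j},\bar O_j,\Delta Z_j)\big)+R_n,$$

*where $R^*=\max_n|R_n|=\mathbf O(h\sqrt{\log N})$.*

**Proof of Lemma 3:** Let $\bar s$ be the first grid point after $s$. By induction on $n$, for $k\ge1$,

$$X_{t_n}-\bar Y^k_n=\int_0^{t_n}e^{-2^k(t_n-\bar s)}dX_s. \tag{12}$$

We use Lemma 2 twice at time $t_n$. In the first application, $\delta_{K+1}=0$ and $\delta_k=\bar Y^k_n-Y^k_{t_n}$, so that

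$$g_k(s)=\big(e^{-2^k(t_n-s)}-e^{-2^k(t_n-\bar s)}\big)\mathbf 1_{s<t_n}.$$

In the second, $t\in[t_n,t_{n+1}]$, $\delta_{K+1}=X_t-X_{t_n}$ and $\delta_k=Y^k_t-Y^k_{t_n}$, so that

$$g_k(s)=e^{-2^k(t_n-s)^+}-e^{-2^k(t-s)^+}.$$

Both kernels satisfy the required bound because $2^kh\le1$. With (10) we obtain

$$O_t=\big(I+\omega(X_{t_n})[X_t-X_{t_n}]\big)\bar O_n+\mathbf O(h\sqrt{\log N}). \tag{13}$$

Put $U_n=B(X_{t_n})\bar O_n$ and $\zeta_t=Z^*_t-Z^*_{t_n}$. By (13), $B(X_t)O_t=U_n+\mathbf O(\sqrt h)$, and so $X_t-X_{t_n}=U_n\zeta_t+\mathbf O(h)$. A Taylor expansion of $B$, together with (13) and (2), gives

$$B(X_t)O_t=U_n-\Gamma(X_{t_n})[U_n\zeta_t,U_n\,\cdot\,]+\mathbf O(h\sqrt{\log N}).$$

Since $\Gamma$ is symmetric, the first two terms integrate against $dZ^*$ to $\Phi(X_{t_n},\bar O_n,\Delta Z_n)$. The remainders integrate to a martingale whose maximum is $\mathbf O(h\sqrt{\log N})$. For the drift,

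$$\int_{t_n}^{t_{n+1}}\big(A(X_t)-A(X_{t_n})\big)dt=\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,dA(X_t),$$

and the partial sums of these terms have maximum $\mathbf O(h)$. ■

**Proof of Theorem 1:** Let $\epsilon_n=\max_{j\le n}|X^N_j-X_{t_j}|$. Its moments are bounded uniformly in $N$, because the coefficients are bounded. We may therefore take $N$ large. Define

$$\lambda_n=1+\sum_{k=0}^K\min(1,|\bar Y^k_n-X_{t_n}|),\qquad\nu=N\wedge\min\{n:\epsilon_n>1/K\}.$$

The recursion in (4) is a convex combination, so $|Y^{N,k}_n-\bar Y^k_n|\le\epsilon_n$. Lemma 1, applied on the segment joining the two polygons, gives

$$|O^N_n-\bar O_n|\le C\epsilon_n(\lambda_n+K\epsilon_n).$$

The martingale differences $\mu_n=\Phi(X_n^N,O_n^N,\Delta Z_n)-\Phi(X_{t_n},\bar O_n,\Delta Z_n)$ therefore satisfy

$$\mathbf E\big[|\mu_n|^p\mid\mathcal F_{t_n}\big]\le C_p(h\lambda_n^2\epsilon_n^2)^{p/2}\quad\text{on }\{n<\nu\}. \tag{14}$$

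The kernel in (12) has $L^2$ norm at most $C2^{-k/2}$. The exponential martingale inequality yields

$$\mathbf P(|\bar Y^k_n-X_{t_n}|>2^{-k/4})\le C\exp(-c2^{k/2}). \tag{15}$$

Summing over $k\ge j$ gives $\mathbf P(\lambda_n>j+C)\le C\exp(-c2^{j/2})$. By Jensen's inequality, $\sum_nh\lambda_n^2$ has exponential moments of all orders, uniformly in $N$.

Fix $p\ge2$ and a small $\eta\in(0,1)$. Define the stopping times $\nu_0=0$ and

$$\nu_{i+1}=\nu\wedge\min\Big\{n\ge\nu_i:\sum_{j=\nu_i}^nh\lambda_j^2>\eta\Big\}.$$

Subtract the identity of Lemma 3 from (4) between $\nu_i$ and $\nu_{i+1}$. The drift terms sum to at most $C\eta\epsilon_{\nu_{i+1}}$. The martingale terms are controlled by (14) and the Burkholder–Rosenthal inequality (Burkholder (1973)). We get

$$\|\epsilon_{\nu_{i+1}}\|_p\le\|\epsilon_{\nu_i}\|_p+2\|R^*\|_p+C_p\sqrt\eta\,\|\epsilon_{\nu_{i+1}}\|_p .$$

Choose $\eta$ so that $C_p\sqrt\eta\le1/2$. Then $\|\epsilon_{\nu_i}\|_p\le2^{i+2}\|R^*\|_p$.

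For large $N$ we have $h\lambda_j^2\le h(K+2)^2\le\eta/2$. The first index $\iota$ with $\nu_\iota=\nu$ is thus at most $1+2\eta^{-1}\sum_nh\lambda_n^2$, and it has exponential moments of all orders. By Hölder's inequality,

$$\|\epsilon_\nu\|_{p/2}\le\sum_i2^{i+2}\|R^*\|_p\,\mathbf P(\iota=i)^{1/p}\le C_p\|R^*\|_p .$$

Since $p$ is arbitrary, $\mathbf P(\nu<N)\le\mathbf P(\epsilon_\nu>1/K)$ decays faster than any power of $h$. The same bound therefore holds for $\epsilon_N$.

Convergence of the scheme shows that $X$ is adapted to $Z^*$. So is $W=\int B^{-1}(dX-A\,dt)$. The converse is clear from (3). ■

**Proof of Proposition 1:** We still have $X_t-Y^k_t=\mathbf O(2^{-k/2})$, so (10) holds. For $N=2^K$ and $t\in[t_n,t_{n+1})$, the first $K+1$ vertices do not move and $Y_t^K=X_{t_n}$. Hence $O_t^{(K)}=\Pi(X_{t_n},X_t)\bar O_n$, and (13) holds with remainder $\mathbf O(h)$. The rest of the argument uses only (15) and the bound $|Y_n^{N,k}-\bar Y_n^k|\le\epsilon_n$. Both remain true. ■

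## 8 Appendix B: proof of the lower bound

Constants now depend only on $A$, $B$, $x_0$ and $m$, and $N$ is large. We write $\mathbf E_s$ for expectation given $\mathcal F_s$. The notation $x\lesssim y$ means $x\le C(\log N)^Cy$.

*Reduction to a martingale.* Let $u(t,x)=\mathbf E[X_1\mid X_t=x]$. Under (H), $u(t,x)-x$ has bounded derivatives of all orders and vanishes at $t=1$. Choose $\tau\in(0,1/4]$ so that $|\partial u-I|\le1/2$ for $t\ge1-3\tau$. For these $t$, the map $u(t,\cdot)$ is a diffeomorphism, and $M_t=u(t,X_t)=\mathbf E_tX_1$ satisfies

$$dM_t=H_t\,dZ_t,\qquad H_tH_t'=\Sigma(t,M_t), \tag{16}$$

where $\Sigma(t,u(t,x))=(\partial u\,a\,\partial u')(t,x)$. The matrix $\Sigma$ is uniformly elliptic and bounded, with bounded derivatives. The map $u(t,\cdot)$ is an isometry from $a^{-1}$ to $\Sigma(t,\cdot)^{-1}$.

Choose an open ball $\mathcal B$ and $\mathsf k_0>0$ such that, at every point of $\mathcal B$, some sectional curvature $\mathsf k$ of $a^{-1}$ satisfies $|\mathsf k|\ge\mathsf k_0$ in case (i), or $\mathsf k\le-\mathsf k_0$ in case (ii). By the support theorem and continuity of paths, $\mathbf P(X_s\in\mathcal B)\ge p_0>0$ for $s\in[1/4,1]$.

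*Grids and blocks.* For $\alpha=0,1$, let $\mathcal T^\alpha$ be the grid with $N+\alpha$ steps. Put

$$\phi^\alpha=\mathbf E[X_1\mid Z_t,\ t\in\mathcal T^\alpha],\qquad\varepsilon^\alpha=X_1-\phi^\alpha,\qquad\Lambda^2=N^2\big(\|\varepsilon^0\|_2^2+\|\varepsilon^1\|_2^2\big).$$

We must prove $\Lambda^2\ge c\log N$, so we may assume $\Lambda^2\le\log N$.

A *block* is a dyadic subinterval $J=[s,s+\ell]$ of $[1-3\tau,1-2\tau]$ whose length $\ell=\tau2^{-j}$ lies in $[1/N,1/\sqrt N]$. There are at least $c\log N$ generations of blocks. The halves $J_0$ and $J_1$ of a block have length $r=\ell/2$, and the increments of $Z$ over them are $\xi$ and $\eta$. We set $\zeta_t=Z_t-Z_s$ and $Z(f)=\int f\,dZ$. Colons denote Wick products.

Define the $\mathbb R^d$-valued tensors

$$T^0_{ijk}=r^{-3}\mathbf E_s[X_1(\xi_i\xi_j-r\delta_{ij})\eta_k],\qquad T^1_{ijk}=r^{-3}\mathbf E_s[X_1\xi_i(\eta_j\eta_k-r\delta_{jk})],$$

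and let $\mathcal D_J=T^0-T^1$. We bound these differences from above by $\Lambda$ and from below by curvature.

The first lemma is a form of the classical principle that approximation on interlaced partitions forces smoothness (DeVore and Lorentz (1993), chapter 12).

**Lemma 4:** *Let $E\subset[1-3\tau,1-\tau]$ be an interval of length $|E|\ge1/N$, and let $f\in L^2(E)$ have integral zero. Then $f=f^0+f^1$, where $f^\alpha\in L^2(E)$ is orthogonal to all step functions with jumps in $\mathcal T^\alpha$, and $\|f^\alpha\|\le CN|E|\,\|f\|$.*

**Proof of Lemma 4:** The points of the two grids alternate. The neighbors of $t=i/N$ in $\mathcal T^1$ are at distances $t/(N+1)$ and $(1-t)/(N+1)$. On $E$, the piecewise linear function $\vartheta$ equal to $0$ on $\mathcal T^0$ and to $1$ on $\mathcal T^1$ therefore has slope at most $CN$.

Let $F$ be the primitive of $f$ that vanishes at both ends of $E$, so that $\|F\|\le|E|\,\|f\|$. Take $f^0=(\vartheta F)'$ and $f^1=((1-\vartheta)F)'$. The primitive of $f^\alpha$ vanishes on $\mathcal T^\alpha$ and at the ends of $E$, which gives the orthogonality. ■

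**Lemma 5:** *Summing over all blocks of all generations, $\sum_J|J|\,\mathbf E|\mathcal D_J|^2\le C\Lambda^2$.*

**Proof of Lemma 5:** Split $\mathbf 1_{J_0}-\mathbf 1_{J_1}=\theta^0+\theta^1$ by Lemma 4. Fix $i,j,k$ and put

$$w_J^\alpha=\ :\!\xi_i\,Z^j(\theta^\alpha)\,\eta_k\!:\,.$$

This variable is independent of $\mathcal F_s$, and

$$\|w^\alpha_J\|_2^2\le6r^2\|\theta^\alpha\|^2\le CN^2\ell^5 .$$

The conditional expectation of a Wick product, given a Gaussian subspace, is the Wick product of the projections of its factors (Janson (1997), chapter 4). Given $\mathcal F_s$, the variable $\phi^\alpha$ depends only on Wiener integrals of step functions on $[s,1]$ with jumps in $\mathcal T^\alpha$. These are orthogonal to $Z(\theta^\alpha)$. Hence $\mathbf E_s[\phi^\alpha w_J^\alpha]=0$, and

$$(\mathcal D_J)_{ijk}=r^{-3}\sum_\alpha\mathbf E_s[\varepsilon^\alpha w^\alpha_J].$$

For fixed $\alpha$, we claim that the spaces $\{Yw_J^\alpha:Y\in L^2(\mathcal F_{\inf J})\}$ are mutually orthogonal. For blocks with disjoint interiors, condition on the start of the later one. For nested blocks there are two cases.

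- If $J'\subset J_0$, condition on $\mathcal F_{s+r}$. The factor $\eta_k$ projects to zero, so $w^\alpha_J$ has conditional mean zero.
- If $J'\subset J_1$, condition on $\mathcal F_{\inf J'}$. Then $\xi_i$ is known, and $w^\alpha_J$ has degree at most two in the future increments. It is orthogonal to $w^\alpha_{J'}$, which lies in the third chaos.

Bessel's inequality now gives

$$\sum_J\frac{\mathbf E\big|\mathbf E_s[\varepsilon^\alpha w_J^\alpha]\big|^2}{CN^2\ell^5}\le\|\varepsilon^\alpha\|_2^2 .$$

Summing over $\alpha,i,j,k$ proves the lemma. ■

No regularity was assumed of the driver. The next lemma shows that a small error on both grids supplies some.

**Lemma 6:** *For each block $J$ there are an event $\mathcal A_J\in\mathcal F_s$ contained in $\{X_s\in\mathcal B\}$, an $\mathcal F_s$-measurable matrix $\kappa_1$, and an $\mathcal F_s$-measurable symmetric bilinear map $\kappa_2$, with the following properties.*

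*(a) In each generation, $\sum_J|J|\,\mathbf P(\mathcal A_J)\ge\tau p_0/2$.*

*(b) On $\mathcal A_J$ we have $|\kappa_1|\le C$ and $|\kappa_2|\lesssim1$, and the remainder $\rho_t=H_t-\kappa_1-\kappa_2[\zeta_t,\cdot\,]$ satisfies*

$$\mathbf E_s\int_J|\rho_t|^2dt\lesssim\ell^{9/4}.$$

**Proof of Lemma 6:** We work on the longer window $E=[s,s+L]$, with $L=\ell^{3/4}\le\tau$. Write $\Delta Y=\mathbf E_{s+L}Y-\mathbf E_sY$ and $\mathcal H=\mathcal F_s\vee\sigma(Z_{s+L})$. Put

$$\psi=\mathbf E[\Delta X_1\mid\mathcal H],\qquad\delta_J^2=\mathbf E_s|\Delta X_1-\psi|^2 .$$

Let $V^\alpha$ be the space of step functions on $E$ with integral zero and jumps in $\mathcal T^\alpha$. For $f\in V^0$ and $g\in V^1$, Lemma 4 gives

$$\|f\|^2=\langle f-g,f^1\rangle\le CNL\,\|f-g\|\,\|f\| .$$

The largest correlation $\varrho$ between $V^0$ and $V^1$ thus satisfies $1-\varrho^2\ge(CNL)^{-2}$.

We use the following theorem of Kolmogorov and Rozanov (1960); see also Janson (1997), chapter 10. The correlation between square integrable functions of two jointly Gaussian families is at most the largest correlation between their linear spans.

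The families $Z(V^\alpha)$ are independent of $\mathcal H$, and $\Delta\phi^\alpha$ is measurable with respect to $\mathcal H$ and $Z(V^\alpha)$. Apply the theorem, conditionally on $\mathcal H$, to $\Psi^\alpha=\Delta\phi^\alpha-\mathbf E[\Delta\phi^\alpha\mid\mathcal H]$. This yields

$$(1-\varrho^2)\,\mathbf E_s|\Psi^0|^2\le\mathbf E_s|\Psi^0-\Psi^1|^2\le\mathbf E_s|\Delta\varepsilon^0-\Delta\varepsilon^1|^2 .$$

Since $\Delta X_1=\Delta\phi^0+\Delta\varepsilon^0$, we obtain

$$\delta_J^2\le CN^2L^2\sum_\alpha\mathbf E_s|\Delta\varepsilon^\alpha|^2 .$$

Within a generation, each time belongs to at most $2L/\ell$ windows. By orthogonality of martingale increments, $\sum_J\ell\,\mathbf E\delta_J^2\le CL^3\Lambda^2$. Define

$$\mathcal A_J=\{X_s\in\mathcal B,\ \delta_J\le L^{3/2}\log N\}.$$

Markov's inequality gives $\sum_J\ell\,\mathbf P(\mathcal A_J)\ge\tau p_0-C/\log N$, which proves (a).

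For (b), expand $\psi$ in Hermite polynomials, with $\mathcal F_s$-measurable symmetric coefficients $\kappa_q$. For $0\le v\le L$,

$$\psi_{s+v}:=\mathbf E_{s+v}\psi=\sum_{q\ge1}\frac1{q!}\kappa_q[:\!\zeta_{s+v}^{\otimes q}\!:],\qquad n(v):=\mathbf E_s|\psi_{s+v}|^2=\sum_{q\ge1}\frac{|\kappa_q|^2v^q}{q!}.$$

We have $n(L)\le\mathbf E_s|\Delta X_1|^2\le CL$, so $|\kappa_1|\le C$. By (16) and Itô's formula,

$$\mathbf E_s|M_{s+v}-M_s|^2=v\,\mathrm{tr}\,\Sigma(s,M_s)+O(v^2).$$

This differs from $n(v)$ by at most $C\sqrt L\,\delta_J$. The linear terms cancel in $n(L)-2n(L/2)$, so on $\mathcal A_J$

$$\frac12\sum_{q\ge2}\frac{|\kappa_q|^2L^q}{q!}\le n(L)-2n(L/2)\le C(L^2+\sqrt L\,\delta_J)\lesssim L^2 .$$

In particular $|\kappa_2|\lesssim1$. Finally, $\int_J\rho\,dZ$ is the sum of $M_{s+\ell}-M_s-\psi_{s+\ell}$ and the terms of $\psi_{s+\ell}$ with $q\ge3$. Its conditional second moment is $\lesssim L^3+(\ell/L)^3L^2=2\ell^{9/4}$. ■

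Curvature enters through an approximate form of O'Neill's formula.

**Lemma 7:** *Let $G:\mathbb R^m\to\mathbb R^d$ be smooth, let $s\ge1-3\tau$, and put $\mathcal E=\partial G\,\partial G'-\Sigma(s,G)$. Suppose that*

$$|\partial G(0)|\le C,\qquad|\partial^2G(0)|\le\mu,\qquad|\mathcal E(0)|+|\partial\mathcal E(0)|\le\gamma,$$

*where $\mu\ge1$ and $\gamma$ is sufficiently small. Every sectional curvature $\mathsf k$ of $\Sigma(s,\cdot)^{-1}$ at $G(0)$ then satisfies*

$$-\mathsf k\le C(|\partial^2\mathcal E(0)|+\mu\gamma).$$

*If $m=d$, the same bound holds for $|\mathsf k|$.*

**Proof of Lemma 7:** Take normal coordinates $\varphi$ at $G(0)$ whose first two axes span the given plane. The derivatives of $\varphi$ at $G(0)$, up to order three, are bounded. Replacing $G$ by $\varphi\circ G$ changes $\mathcal E$ into $\partial\varphi(G)\,\mathcal E\,\partial\varphi(G)'$. This affects the hypotheses and the conclusion only through the constants.

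We may therefore assume that, at $G(0)$,

$$\Sigma=I,\qquad\partial\Sigma=0,\qquad\partial_{22}\Sigma^{11}+\partial_{11}\Sigma^{22}-2\partial_{12}\Sigma^{12}=2\mathsf k .$$

Let $v_a$ and $S^a$ be the gradient and Hessian of $G^a$ at $0$. The hypotheses give

$$v_a\cdot v_b=\delta_{ab}+O(\gamma),\qquad S^av_b+S^bv_a=O(\gamma).$$

Consider

$$Q=\partial^2\mathcal E^{11}(0)[v_2,v_2]+\partial^2\mathcal E^{22}(0)[v_1,v_1]-2\,\partial^2\mathcal E^{12}(0)[v_1,v_2].$$

The third derivatives of $G$ cancel in $Q$, by their symmetry. What remains is

$$\begin{aligned}
Q&=2|S^1v_2|^2+2|S^2v_1|^2-2S^1v_1\cdot S^2v_2-2S^1v_2\cdot S^2v_1-2\mathsf k+O(\gamma)\\
&=6|S^1v_2|^2-2\mathsf k+O(\mu\gamma).
\end{aligned}$$

This proves the first bound.

The array $v_c'S^av_b$ is symmetric in $(b,c)$ and antisymmetric in $(a,b)$ up to $O(\gamma)$. Applying the two symmetries three times in turn shows that it is $O(\gamma)$. If $m=d$, the $v_c$ form a nearly orthonormal basis of $\mathbb R^m$. Hence $S^1v_2=O(\gamma)$, and the second bound follows. ■

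**Lemma 8:** *For $N$ large and every block $J$, we have $|\mathcal D_J|\ge c$ on $\mathcal A_J$.*

**Proof of Lemma 8:** Work on $\mathcal A_J$. Let $G_2(z)=M_s+\kappa_1z+\frac12\kappa_2[z,z]$. Let $\mathsf p(z)$ be the second-order Taylor polynomial at $0$ of $\partial G_2\,\partial G_2'-\Sigma(s,G_2)$. For a process $Y$ put

$$\langle Y\rangle=\ell^{-1}\int_J\mathbf E_s|Y_t|\,dt .$$

For $t\in J$ we have

$$H_t=\partial G_2(\zeta_t)+\rho_t,\qquad M_t=G_2(\zeta_t)-\tfrac12(t-s)\sum_i\kappa_2[e_i,e_i]+\int_s^t\rho\,dZ .$$

Substitute these in (16) and expand $\Sigma$ around $(s,M_s)$. The result is

$$0=\mathsf p(\zeta_t)+b_t+\kappa_1\rho_t'+\rho_t\kappa_1'+\mathcal R_t, \tag{17}$$

where

$$b_t=(t-s)\Big(\tfrac12\partial\Sigma\Big[\sum_i\kappa_2[e_i,e_i]\Big]-\partial_t\Sigma\Big)$$

is $\mathcal F_s$-measurable and $|b_t|\lesssim\ell$.

By Lemma 6, the terms collected in $\mathcal R$ have the following sizes for $\langle\cdot\rangle$, up to powers of $\log N$:

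- products of $\kappa_2[\zeta_t,\cdot\,]$ with $\rho_t$, and the term $\partial\Sigma[\int_s^t\rho\,dZ]$, are of order $\ell^{9/8}$;
- the term $\rho_t\rho_t'$ is of order $\ell^{5/4}$;
- the remaining Taylor terms are of order $\ell^{3/2}$.

Thus $\langle\mathcal R\rangle\lesssim\ell^{9/8}$, while $\langle\rho\rangle\lesssim\ell^{5/8}$. Since $H$ is bounded, we also have $\mathbf E_s|\rho_t|^2\lesssim1$, and then $\mathbf E_s|\mathcal R_t|^2\lesssim1$ by (17).

We test (17) with the functionals

$$\mathcal L_0Y=\frac1r\int_{J_1}\mathbf E_sY_t\,dt,\qquad\mathcal L_iY=\frac1{r^2}\int_{J_1}\mathbf E_s[\xi_iY_t]\,dt,$$

$$\mathcal L_{ij}Y=\frac1{r^3}\int_{J_1}\mathbf E_s[(\xi_i\xi_j-r\delta_{ij})Y_t]\,dt .$$

Applied to $\mathsf p(\zeta_t)+b_t$, they give respectively $\mathsf p(0)$ up to an error $\lesssim\ell$, then $\partial_i\mathsf p(0)$, then $\partial_{ij}\mathsf p(0)$. By the Itô isometry on $J_1$,

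$$\mathcal L_{ij}\rho=\mathcal L_{ij}H=T^0_{ij},$$

the matrix with columns $T^0_{ijk}$.

The event $|\xi|>\sqrt r\log N$ has probability smaller than any power of $1/N$. Splitting on this event shows that, if $\mathbf E_s|Y_t|^2\lesssim1$,

$$|\mathcal L_0Y|\le2\langle Y\rangle,\qquad|\mathcal L_iY|\lesssim\ell^{-1/2}\langle Y\rangle+\ell,\qquad|\mathcal L_{ij}Y|\lesssim\ell^{-1}\langle Y\rangle+\ell .$$

Use the first two bounds for $\rho$ and all three for $\mathcal R$. Equation (17) gives

$$|\mathsf p(0)|+|\partial\mathsf p(0)|\lesssim\ell^{1/8},\qquad\big|\partial_{ij}\mathsf p(0)+\kappa_1(T^0_{ij})'+T^0_{ij}\kappa_1'\big|\lesssim\ell^{1/8}. \tag{18}$$

The tensor $T^0$ is symmetric in its first two indices, and $T^1$ in its last two. These two transpositions generate all permutations. Hence the full symmetrization $T$ of $T^0$ satisfies $|T-T^0|\le C|\mathcal D_J|$.

Apply Lemma 7 to $G(z)=G_2(z)+\frac16T[z,z,z]$. Here

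$$\mathcal E(0)=\mathsf p(0),\qquad\partial\mathcal E(0)=\partial\mathsf p(0),\qquad\partial_{ij}\mathcal E(0)=\partial_{ij}\mathsf p(0)+\kappa_1T_{ij}'+T_{ij}\kappa_1' .$$

By (18) we may take $\mu\lesssim1$ and $\gamma\lesssim\ell^{1/8}$. Since $X_s\in\mathcal B$ and $u(s,\cdot)$ is an isometry, in both cases (i) and (ii) we obtain

$$\mathsf k_0\le C|\mathcal D_J|+C(\log N)^C\ell^{1/8}.$$

The last term tends to zero uniformly over blocks, because $\ell\le1/\sqrt N$. ■

**Proof of Theorem 2:** By Lemmas 5 and 8,

$$C\Lambda^2\ge\sum_J|J|\,\mathbf E|\mathcal D_J|^2\ge c\sum_J|J|\,\mathbf P(\mathcal A_J).$$

By Lemma 6, each generation contributes at least $\tau p_0/2$ to the last sum. There are at least $c\log N$ generations, so $\Lambda^2\ge c\log N$. ■

**Proof of Corollary 1:** Clearly (b) implies (a), and (a) implies (d) by Theorem 2.

Under (H) the metric is complete. If it is flat, it is isometric to Euclidean space by the Killing–Hopf theorem, which is (c).

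Under (c), the matrix $\partial F\,B$ is orthogonal and $\partial^2F=\partial F\,\Gamma$. All derivatives of $F$ of positive order are therefore bounded, and $F^{-1}$ is Lipschitz. The process $F(X)$ has unit volatility with respect to the driver $Z=\int(\partial F\,B)(X)\,dW$, and its drift is smooth with bounded derivatives. Its Euler scheme coincides with its Milshtein scheme and has root mean square error $O(1/N)$ (Kloeden and Platen (1992), chapter 10). This gives (b).

The final assertion follows from Theorems 1 and 2. ■
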